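# Tilting the Centroid Direction: Sharp Detection Limits for the DiProPerm *t* Test

Claude

*Autonomous unpublished manuscript*

In high-dimensional low sample size (HDLSS) testing, the direction-projection-permutation (DiProPerm) test with the centroid direction and the *t*-statistic is known to detect a difference in variance. We determine how far the direction must be tilted for the same statistic to detect more.

With fixed sample sizes and dimension $d\to\infty$, any tilt of larger order than $d^{-1/2}$ is enough. One explicit direction, computed from the difference of the sample means alone, is then consistent against every difference in a joint moment. This holds for stationary coordinates with all moments finite and summable $\rho$-mixing coefficients, at levels no smaller than two over the number of labelings. The order is optimal: for iid coordinates with matching means and variances, no direction with tilt $O(d^{-1/2})$ is consistent.

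For two equal samples of total size $N\to\infty$, we find the exact limiting power envelope over all directions of given tilt computed from the mean difference. Here the coordinates are iid with bounded densities and all moments finite, the first unequal moment has order $r\ge3$, and $d\gg N^{r-2}$ ($r$ odd) or $d\gg N^{r-1}$ ($r$ even). The critical tilt is $\min\{N^{-1/4},(N^{r-3/2}/d)^{1/2}\}$. In particular, larger samples can lower the best attainable power from one to the level of the test.

**Key Words:** High-dimensional low sample size; Linear binary classification; Permutation test; Power envelope; Shrunken centroid; Two-sample problem.

## 1. INTRODUCTION

HDLSS data from two classes are often examined through a single linear projection chosen by a classifier. Wei, Lee, Wichers, and Marron (2016) turned this practice into a hypothesis test, DiProPerm. A univariate statistic of the projected data is compared with the values obtained by permuting the labels and retraining the classifier.

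Their theory contains a surprise. The centroid direction $\bar X-\bar Y$ and the *t*-statistic are both designed for differences in location, yet together they detect Gaussian populations that differ only in variance. The signal comes from the permuted samples, where mixing the two populations inflates the denominator of *t*. This article asks how much further that mechanism can be taken.

An example shows the kind of answer we obtain. Let one population have independent standard normal coordinates, and the other independent uniform coordinates with the same mean and variance. For fixed sample sizes the centroid-*t* test is inconsistent. Now allow the direction to be any function of $\bar X-\bar Y$ lying within the angle $d^{-1/4}$ of it. Four observations per class then give power tending to one at level 0.05. Yet with equal samples of total size $d^{1/5}\ll N\ll d$, no such direction has limiting power above 0.05. Section 5 returns to this example.

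### 1.1 The Setup

We observe independent iid samples $X_1,\dots,X_m\sim F_1$ and $Y_1,\dots,Y_n\sim F_2$ in $\mathbb R^d$, where $m,n\ge2$, and test $H_0:F_1=F_2$ at a fixed level $\alpha\in(0,1/2]$. Put $N=m+n$, and let $Z$ be the $N\times d$ pooled data matrix. All limits are as $d\to\infty$. A test is *consistent* if its power tends to one. Three models are used.

- **(S)** $F_1$ and $F_2$ are the laws of the first $d$ terms of two strictly stationary sequences. Each has positive variance, finite moments of all orders, and summable $\rho$-mixing coefficients.
- **(I)** $F_1=P^{\otimes d}$ and $F_2=Q^{\otimes d}$. The laws $P,Q$ have finite moments of all orders, a common mean and a common positive variance. Without loss of generality these are 0 and 1.
- **(I$_r$)** In addition to (I), $P$ and $Q$ have bounded densities. Their moments agree below order $r\ge3$, and $\delta=\int x^r\,dP-\int x^r\,dQ\neq0$.

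### 1.2 Related Work

For tests built on a trained linear projection, the fixed-sample consistency results known to us concern differences in means or in total variance (Ghosh and Biswas 2016; Wei et al. 2016). They rest on the geometric representation of Hall, Marron, and Neeman (2005). Yang et al. (2021) studied the DiProPerm permutation distribution under strong mean shifts.

Similar limits are known for the Euclidean energy and kernel tests (Chakraborty and Zhang 2021; Zhu and Shao 2021). Yan and Zhang (2023) showed that these tests pick up higher moments only when the sample size grows quickly enough. For product distributions with two matching moments, their power is trivial when $N=o(d^{3/2})$. The dependence on $N$ found below can run in the opposite direction.

Nonlinear procedures can do more with fixed samples. Sarkar and Ghosh (2018) detect differences in marginal distributions, and Chakraborty and Zhang (2021) detect differences within blocks of coordinates. Distributional distances separate distinct stationary ergodic processes (Ryabko 2019). Thus the alternatives considered here were already known to be detectable by some test. What is new, to our knowledge, is that a single linear projection followed by a *t*-statistic detects them, together with the sharp cost of doing so.

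Several ideas are borrowed. The inflated denominator is the discovery of Wei et al. (2016). Comparing distributions through the regression of one linear form on another is classical (Kagan, Linnik, and Rao 1973). Indexing monomials by prime factorizations is due to Bohr (1913). We also use the Edgeworth method (Feller 1971, Section XVI.2) and the two-permutation argument of Hoeffding (1952).

### 1.3 Overview

Section 2 defines the tests, and Section 3 describes the results. Section 4 compares the optimal direction with two familiar ones. Section 5 gives examples and Section 6 a summary. Formal statements and proofs are in Appendix A, and a geometric interpretation is in Appendix B.

## 2. METHODOLOGY

A *labeling* is a vector $y\in\{-1,1\}^N$ with $m$ positive entries. The true labeling is $y_0$. The first two steps below are carried out for every labeling.

### 2.1 Direction

Let $\Delta=\Delta(y)$ be the mean of the positive class minus the mean of the negative class, and put $v=\Delta/\|\Delta\|$. A *rule* measurably assigns a nonzero direction $w$ to the labeled data. It is a *mean-difference rule* if it uses the data only through $\Delta$.

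A rule has *tilt at most* $\theta\in[0,\pi/2)$ if the angle between $w$ and $\Delta$ never exceeds $\theta$. After rescaling, such a direction can be written as
$$w=v+u,\qquad u\perp v,\qquad \|u\|\le\tan\theta. \tag{1}$$

Our construction is the following mean-difference rule. Let $p_0<p_1<\cdots$ be the primes and put $s=3+\{\log(1+d\theta^2)\}^{1/2}$. Define
$$w=v+\frac{\sin\theta}{\sqrt d}\,\psi,\qquad \psi_k=\sin\Big(\frac\pi4+\sum_{j=0}^{d-k}p_j^{-s}\Delta_{k+j}\Big). \tag{2}$$
Since $\|\psi\|\le\sqrt d$, its tilt is at most $\theta$. It does not depend on $F_1$ or $F_2$.

### 2.2 Projection and Univariate Statistic

For $x\in\mathbb R^N$, let $s_+^2$ and $s_-^2$ be the sample variances of its entries in the two classes. Define the seminorm $\|x\|_y=(s_+^2/m+s_-^2/n)^{1/2}$. The *t*-statistic of the projected data is
$$t(y)=\langle\Delta,w\rangle/\|Zw\|_y .$$
We set $t=0$ if $\Delta=0$, and otherwise $t=\infty$ if the denominator vanishes.

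### 2.3 Permutation

The *p*-value is the proportion of all $\binom Nm$ labelings with $t(y)\ge t(y_0)$. We reject when it is at most $\alpha$. By exchangeability, the level is at most $\alpha$ for every rule.

## 3. THEORETICAL PROPERTIES OF TILTED CENTROID TESTS

First keep $m$ and $n$ fixed. Theorem A.1 concerns rule (2) with $\theta\to0$ and $\theta\sqrt d\to\infty$. Under (S), this rule is consistent whenever some joint moment of the two sequences differs, provided $\alpha\ge2/\binom Nm$. The difference may lie in a marginal moment of any order or in the dependence at any lag.

Theorem A.2 shows that two features of this result cannot be removed.

1. Under (I), no rule with tilt $O(d^{-1/2})$ is consistent, even if it uses all the data and knows $P$ and $Q$.
2. A difference in some moment cannot be weakened to $F_1\ne F_2$. There is a pair $P\ne Q$ against which every mean-difference rule with polynomially small tilt is inconsistent.

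Now let $m=n\to\infty$ with $d/N\to\infty$, and assume (I$_r$). Write $z_\alpha=\Phi^{-1}(1-\alpha)$ and
$$\beta_d=\theta^2\sqrt{\frac N2}\left\{1+\frac{d\,\delta^2}{4\,(r-1)!\,N^{r-1}}\right\}. \tag{3}$$
Theorem A.3 shows that every mean-difference rule with tilt at most $\theta$ has power at most $\Phi(\beta_d-z_\alpha)+o(1)$. No smoothness or coordinatewise structure is required of the rule. The bound is attained if
$$d/N^{r-2}\to\infty\quad(r\text{ odd}),\qquad d/N^{r-1}\to\infty\quad(r\text{ even}). \tag{4}$$
Under (4), therefore, a consistent rule of this kind exists if and only if
$$\theta\gg\min\big\{N^{-1/4},\ (N^{r-3/2}/d)^{1/2}\big\}.$$

*Remark 1.* For a difference in skewness, (4) covers the whole range $d\gg N$. Outside (4) the upper bound on power remains valid, but we do not claim that it is attained.

## 4. COMPARISON WITH OTHER METHODS

The centroid direction has $\theta=0$. Under the assumptions of Theorem A.3, its limiting power is at most $\alpha$.

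The optimal rule tilts toward the vector with entries $He_{r-1}(S_k)$. Here $S=\sqrt N\Delta/2$ is the standardized mean difference, and $He_j$ is the monic Hermite polynomial for the standard normal weight. This rule needs to know $r$.

A familiar alternative is the shrunken centroid direction of Tibshirani et al. (2002). With a known common scale it is
$$w_k=\operatorname{sign}(S_k)(|S_k|-\lambda)_+ . \tag{5}$$
Corollary A.1 gives its limiting power for small $\lambda$. For each even $r$, it recovers the fraction
$$e_r=\frac{2\{(r-3)!!\}^2}{(\pi-2)\,(r-1)!}$$
of the second term of (3). For example, $e_4\approx0.29$. When $d\gg N^{r-1}$, soft thresholding therefore has nontrivial power at the optimal order of tilt.

## 5. EXAMPLES

Return to the normal and uniform coordinates of Section 1, for which $r=4$ and $\delta=6/5$. Take $\theta=d^{-1/4}$. Since $2/\binom84<0.05$, rule (2) is consistent at level 0.05 with $m=n=4$. For growing samples,
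$$\beta_d=\sqrt{\frac N{2d}}+\frac{3}{50\sqrt2}\,\frac{\sqrt d}{N^{5/2}} .$$
The best power tends to one when $N\ll d^{1/5}$. It is at most $\alpha+o(1)$ when $d^{1/5}\ll N\ll d$.

For a second example, compare Gaussian white noise with a stationary Gaussian AR(1) sequence having the same mean and variance and a nonzero autoregressive coefficient. All one-dimensional marginals coincide. Rule (2) is again consistent with $m=n=4$.

## 6. SUMMARY

The variance sensitivity found by Wei et al. (2016) is one case of a more general effect. In the models considered, a vanishing tilt makes the DiProPerm *t* test sensitive to every joint moment at fixed sample sizes, and $d^{-1/2}$ is the critical order. For growing equal samples under (I$_r$) and (4), formula (3) gives the exact best power of a mean-difference rule. The results are asymptotic, and the impossibility statements concern DiProPerm with the *t*-statistic only.

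## APPENDIX A: HDLSS ASYMPTOTICS

We begin with the construction.

**Theorem A.1.** *Assume (S), with $m,n$ fixed, and suppose that some joint moment of the two sequences differs. Use rule (2) with $\theta\to0$ and $\theta\sqrt d\to\infty$. Then, with probability tending to one, the p-value is at most $2/\binom Nm$.*

Two lemmas are needed. For a finitely supported multi-index $a=(a_0,a_1,\dots)$ and a sequence $x$, write $x^a=\prod_jx_{1+j}^{a_j}$ and $|a|=\sum_ja_j$.

**Lemma A.1.** *Let $\xi,\eta$ be independent sequences with finite moments, whose joint moments agree below degree $r\ge1$. Then*
$$E\{(\xi_1-\eta_1)(\xi+\eta)^a\}=\begin{cases}0,&|a|<r-1,\\ E\xi_1\xi^a-E\eta_1\eta^a,&|a|=r-1.\end{cases}$$

*Proof.* Expand the product. A term involving both sequences factors into moments of degree below $r$. Its expectation is therefore unchanged if $\eta$ is replaced by an independent copy of $\xi$, and after this replacement these terms cancel by symmetry. The remaining terms are $\xi_1\xi^a-\eta_1\eta^a$. □

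Fix a labeling and two observations in the same class, and let $D$ be their difference. Regard all observations as infinite sequences. Let $\tilde\psi_k$ be $\psi_k$ with the sum in (2) extended to infinity, and put $\mu(s)=ED_1\tilde\psi_1$.

**Lemma A.2.** *Under the assumptions of Theorem A.1, uniformly in $s\ge3$,*
$$\langle D,\psi\rangle=d\mu(s)+O_P(\sqrt d),\qquad \langle D,\Delta\rangle=d\,ED_1\Delta_1+O_P(\sqrt d),$$
*and $\|\Delta\|^2=d\,E\Delta_1^2+O_P(\sqrt d)$.*

*If the two observations come from the same population, then $\mu\equiv0$ and $ED_1\Delta_1=0$. Otherwise $\mu(s)\sim cq^{-s}$ as $s\to\infty$, for some $c\neq0$ and some integer $q\ge1$.*

*Proof.* For independent sequences considered jointly, the $\rho$-mixing coefficient is the maximum of the individual coefficients (Bradley 2005, Section 5). So the columns of $Z$ have summable coefficients $\rho(h)$. Chebyshev's inequality gives the estimates for $\langle D,\Delta\rangle$ and $\|\Delta\|^2$.

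Truncating the series in $\tilde\psi_k$ at $j=l$ changes $\tilde\psi_k$ by $O((1+l)^{-2})$ in $L^4$, uniformly in $s\ge3$. Hence $\langle D,\psi\rangle-\sum_{k\le d}D_k\tilde\psi_k$ is bounded in $L^1$. Truncating $\tilde\psi_1$ at $\lfloor h/2\rfloor$ gives
$$|\operatorname{cov}(D_1\tilde\psi_1,D_{1+h}\tilde\psi_{1+h})|\le C\rho(\lceil h/2\rceil)+C(1+h)^{-2}.$$
This is summable, which proves the first estimate.

For observations from the same population, exchanging them preserves $\Delta$ and negates $D$. Both expectations therefore vanish.

For different populations, let $r$ be the least degree at which a joint moment differs. By stationarity we may take the corresponding monomial to be $x_1x^a$. Now $\Delta$ is a nonzero multiple of the sum of the two observations, plus an independent sequence. Lemma A.1 then gives $\gamma_a:=ED_1\Delta^a\ne0$.

Put $q(a)=\prod_jp_j^{a_j}$, which is an injective function of $a$. Let $q$ be its least value among all $a$ with $\gamma_a\neq0$, and choose $J$ with $2^J>q$. The minimizing $a$ has $|a|<J$. Every derivative of the sine at $\pi/4$ equals $\pm2^{-1/2}$, and $\sum_jp_j^{-s}=O(2^{-s})$. Taylor's theorem gives
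$$\mu(s)=\sum_{|a|<J}\frac{\pm\gamma_a}{\sqrt2\,\prod_ja_j!}\;q(a)^{-s}+O(2^{-Js}).$$
The coefficients are bounded, by Hölder's inequality. Exactly one nonzero term has $q(a)=q$. The other terms contribute $O(\sum_{l>q}l^{-s})=o(q^{-s})$. □

*Proof of Theorem A.1.* For every labeling $E\Delta_1^2>0$. So the numerator $\langle\Delta,w\rangle=\|\Delta\|(1+O(\theta))$, divided by $\sqrt d$, tends in probability to a positive constant. For two observations in one class, Lemma A.2 gives
$$\langle D,w\rangle=\frac{d\,ED_1\Delta_1}{\|\Delta\|}+\sqrt d\,\mu(s)\sin\theta+O_P(1). \tag{A.1}$$

For $y_0$ the first two terms vanish for every such pair. Thus $\|Zw\|_{y_0}=O_P(1)$ and $\sqrt d/t(y_0)=O_P(1)$.

Any labeling $y\ne\pm y_0$ has a class containing observations from both populations. Take such a pair. If $ED_1\Delta_1\neq0$, the first term of (A.1) has order $\sqrt d$ and dominates. Otherwise the second term has order $\theta\sqrt d\,q^{-s}$, which diverges because $s=o(\log(\theta\sqrt d))$.

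In both cases $\|Zw\|_y\to\infty$ in probability, so $t(y)=o_P(\sqrt d)$. There are finitely many labelings, and the result follows. □

The next result gives the limits of this construction.

**Theorem A.2.** *Let $m,n$ be fixed.*

*(a) Under (I), every sequence of rules with tilt $O(d^{-1/2})$ has power with limit superior less than one.*

*(b) There are $P\ne Q$ satisfying (I), with bounded densities, for which the same conclusion holds for every sequence of mean-difference rules with tilt $O(d^{-\epsilon})$, for any $\epsilon>0$.*

*Proof.* Write $w$ as in (1). We first show that, for some constant $K$,
$$\Pr\big(\|Zu\|_y\le K\text{ for all }y\big)\to1. \tag{A.2}$$
In case (a) this follows from $\|Zu\|_y\le\|Z\|_{\rm op}\tan\theta$ and $ZZ'/d\to I$.

For (b), let $b$ be a nonzero smooth even real function supported in $[-1/2,1/2]$. Let $P$ have density $f$ proportional to $\hat b^{\,2}$, and let $Q$ have density $f(x)(1+\cos3x)$. The characteristic function $\chi_P$ is smooth and supported in $[-1,1]$, and $\chi_Q=\chi_P$ on $[-2,2]$. Hence $Q$ is a probability law with the same moments as $P$, and
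$$\chi_P'\chi_Q-\chi_P\chi_Q'\equiv0.$$
For independent $\xi\sim P$ and $\eta\sim Q$, this identity says that $E(\xi-\eta\mid\xi+\eta)=0$. Rescale both laws to unit variance.

Now let $D$ be any within-class difference. Given $\Delta$, its coordinates are independent with mean zero. Since all moments are finite,
$$E(\langle D,u\rangle^2\mid\Delta)\le\tan^2\theta\,\max_kE(D_k^2\mid\Delta_k)=O(d^{-2\epsilon})\,O_P(d^{\epsilon}).$$
This proves (A.2) in case (b).

The rest of the argument is common to both cases. Let $\ell_y$ have entries $1/m$ on the positive class and $-1/n$ on the negative class, so that $\Delta=Z'\ell_y$. Put $\Gamma=(ZZ'-dI)/\sqrt d$ and $\kappa=1/m+1/n\le1$. Then $Z\Delta=d\ell_y+\sqrt d\,\Gamma\ell_y$, $\|\ell_y\|_y=0$ and $\|\Delta\|^2/d\to\kappa$. With probability tending to one, (A.2) therefore gives
$$\big|\kappa\sqrt d/t(y)-\|\Gamma\ell_y\|_y\big|\le K+1\quad\text{for all }y. \tag{A.3}$$
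By the central limit theorem, $\Gamma$ converges in law to a Gaussian matrix whose support contains every symmetric matrix with zero diagonal.

Consider the quadratic forms $A\mapsto\|A\ell_y\|_y^2$ on symmetric matrices. Each depends only on the partition defined by $y$, and distinct partitions give distinct forms. Indeed, if $A$ is the diagonal indicator of one class of $y$, the form of $y$ vanishes and the form of every other partition is positive.

Hence some $A$ gives distinct values to all partitions. Permuting its indices, we may assume that the true partition has the largest value. Subtracting a matrix of the form $\mathbf 1a'+a\mathbf 1'$ makes the diagonal zero and changes none of the values. After scaling $A$ up, we see that the open set
$$\{A:\ \|A\ell_{y_0}\|_{y_0}>\|A\ell_y\|_y+2K+2\ \text{ for all }y\neq\pm y_0\}$$
meets the support of the limit law.

By the portmanteau theorem, $\Gamma$ lies in this set with probability bounded away from zero for large $d$. On that event, (A.3) gives $t(y)>t(y_0)$ for all $y\ne\pm y_0$. The *p*-value is then at least $5/6$. □

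We turn to growing samples.

**Theorem A.3.** *Assume (I$_r$), $m=n\to\infty$ and $d/N\to\infty$. For any sequence $\theta=\theta_d\in[0,\pi/2)$, the supremum of the power over mean-difference rules with tilt at most $\theta$ is at most $\Phi(\beta_d-z_\alpha)+o(1)$. If (4) holds, it equals $\Phi(\beta_d-z_\alpha)+o(1)$.*

Three lemmas are needed, all under the assumptions in the first sentence of the theorem. From here on, $O_P$ and $o_P$ bounds are uniform in the choice of labeling and rule.

Fix $y$ and put $\omega=\langle y,y_0\rangle/N$. Let $z_k$ be the $k$th column of $Z$, and let $\Pi_y$ be the orthogonal projection that subtracts the two class means. Define
$$S_k=\langle y,z_k\rangle/\sqrt N,\qquad c_k=\Pi_yz_k,\qquad h_k=He_{r-1}(S_k),\qquad C=(c_1,\dots,c_d).$$
The moments of $S_1$ converge to those of $N(0,1)$, and $ES_1^2=1$. Hence
$$\|S\|^2=d+O_P(\sqrt d),\qquad\|h\|^2=d\{(r-1)!+o_P(1)\},\qquad\langle h,v\rangle=o_P(\sqrt d). \tag{A.4}$$

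With $w$ as in (1), we have $t(y)=\sqrt{N-2}\,\|S\|/\|Cw\|$. Put
$$L(y)=\frac{d\|Cw\|^2/\|S\|^2-N}{\sqrt{2N}},\qquad G(y)=\frac{\|CS\|^2/d-N}{\sqrt{2N}}.$$
The *p*-value is the proportion of labelings with $L(y)\le L(y_0)$. The variable $G(y)$ does not depend on the rule.

**Lemma A.3.** *Along any sequence of labelings, $G(y)$ converges in law to $N(0,1)$. If $\langle y,y^*\rangle/N\to0$, then $(G(y),G(y^*))$ converges in law to $N(0,I_2)$.*

*Proof.* We use Theorem 1 of Hall (1984). Let $x_1,\dots,x_d$ be iid and let $H=H_d$ be a symmetric kernel with $E\{H(x_1,x_2)\mid x_1\}=0$. Put $\tilde H(x,x')=E\{H(x_1,x)H(x_1,x')\}$. That theorem states that if
$$(E\tilde H^2+d^{-1}EH^4)/(EH^2)^2\to0,$$
then $\sum_{k<l}H(x_k,x_l)$ is asymptotically normal with mean zero and variance $d^2EH^2/2$.

Use stars for quantities belonging to $y^*$, and let $\kappa_{4,i}$ be the fourth cumulant of an entry in row $i$. Direct expansion gives
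$$E(S_kS_k^*z_kz_k')=N^{-1}\{\langle y,y^*\rangle I+yy^{*\prime}+y^*y'+\operatorname{diag}(y_iy_i^*\kappa_{4,i})\}.$$
The vector $x_k=(S_kc_k,S_k^*c_k^*)$ has mean zero, because $\Pi_yy=0$. By the display, its covariance $\Sigma$ has bounded operator norm. Its diagonal blocks are within $O(1/N)$ of $\Pi_y$ and $\Pi_{y^*}$ in that norm. Its off-diagonal block has squared Frobenius norm $o(N)$.

For $(a,b)\neq0$, put $B=\operatorname{diag}(aI,bI)$ and $H(x_k,x_l)=x_k'Bx_l$. Then
$$EH^2=\operatorname{tr}\{(B\Sigma)^2\}=(a^2+b^2+o(1))N,\qquad E\tilde H^2=\operatorname{tr}\{(B\Sigma)^4\}=O(N).$$
The Marcinkiewicz–Zygmund inequality, applied given $c_1$, yields $E\langle c_1,c_2\rangle^8=E\langle c_1,z_2\rangle^8=O(N^4)$. By Cauchy–Schwarz, $EH^4=O(N^2)$. So Hall's condition holds.

Finally, $d^{-1}\sum_kS_k^2\|c_k\|^2$ has mean $N+O(1)$ and variance $O(N^2/d)=o(N)$. Thus
$$aG(y)+bG(y^*)=\frac{2}{d\sqrt{2N}}\sum_{k<l}H(x_k,x_l)+o_P(1),$$
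which converges in law to $N(0,a^2+b^2)$. The case $b=0$ does not involve $y^*$. □

For $y\ne\pm y_0$ and $\sigma=\pm1$, let $\xi\sim P$ and $\eta\sim Q$ be two entries of $z_1$ in the class labeled $\sigma$. Define $g_\sigma(S_1)=E(\xi-\eta\mid S_1)$. The next lemma identifies everything that the mean difference can predict about $\xi-\eta$ to leading order.

**Lemma A.4.** *Uniformly in $y\neq\pm y_0$,*
$$N^{(r-1)/2}g_\sigma(S_1)-\frac{\sigma^{r-1}\delta}{(r-1)!}\,He_{r-1}(S_1)\to0\quad\text{in }L^2 .$$

*Proof.* Put $K=8r$ and $\zeta=\xi+\eta$, and let $\phi$ be the standard normal density. The symbol $q_N$ denotes a polynomial of bounded degree with bounded coefficients, which may change at each occurrence.

Let $\chi$ be the characteristic function of $S_1-\sigma\zeta/\sqrt N$. It is a product of $N-2$ factors of the form $\chi_P(\pm\tau/\sqrt N)$ or $\chi_Q(\pm\tau/\sqrt N)$. Fix a small $\epsilon>0$.

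- For $|\tau|\le N^{1/12}$, expand $\log\chi$ and then the exponential to sufficiently high order. This gives $\chi(\tau)=e^{-\tau^2/2}\{1+N^{-1/2}q_N(i\tau)+O(N^{-K})\}$, with $q_N(0)=0$.
- For $|\tau|\le\epsilon\sqrt N$ and large $N$, we have $|\chi(\tau)|\le e^{-\tau^2/4}$.
- The integral of $|\chi|$ over $|\tau|>\epsilon\sqrt N$ is exponentially small. This holds because $\chi_P$ and $\chi_Q$ are square integrable, with moduli bounded away from one outside $[-\epsilon,\epsilon]$.

By Fourier inversion, the corresponding density is $f=\phi(1+N^{-1/2}q_N)+O(N^{-K})$, uniformly on $\mathbb R$.

The density $f_S$ of $S_1$ satisfies
$$f_S(x)=Ef(x-\sigma\zeta/\sqrt N),\qquad g_\sigma(x)f_S(x)=E\{(\xi-\eta)f(x-\sigma\zeta/\sqrt N)\}.$$
Insert the approximation to $f$ and expand its smooth part by Taylor's theorem to order $2K$. Lemma A.1 and $\phi^{(j)}=(-1)^jHe_j\phi$ give
$$f_S=\phi(1+N^{-1/2}q_N)+O(N^{-K}),$$
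$$g_\sigma f_S=N^{-(r-1)/2}\phi\Big\{\frac{\sigma^{r-1}\delta}{(r-1)!}He_{r-1}+N^{-1/2}q_N\Big\}+O(N^{-K}).$$

On $\mathcal I=\{|x|\le\sqrt{K\log N}\}$ we have $\phi\ge N^{-4r}/\sqrt{2\pi}$. Dividing the two expansions proves the claimed convergence uniformly on $\mathcal I$.

The main term of $f_S$ integrates to one over $\mathbb R$. Integrating the expansion over $\mathcal I$ therefore gives $\Pr(S_1\notin\mathcal I)=O(N^{-3r})$. Both $g_\sigma(S_1)$ and $He_{r-1}(S_1)$ have bounded fourth moments. By Cauchy–Schwarz, the complement of $\mathcal I$ contributes $O(N^{r-1-3r/2})=o(1)$ to the squared $L^2$ error. □

**Lemma A.5.** *If $\beta_d$ is bounded, every mean-difference rule with tilt at most $\theta$ satisfies*
$$L(y)=G(y)+\sqrt{\frac N2}\,\|u\|^2+\frac{(1-\omega^2)\,\delta^2\langle h,u\rangle^2}{4\sqrt2\,\{(r-1)!\}^2N^{r-3/2}}+o_P(1). \tag{A.5}$$

*Proof.* Boundedness of $\beta_d$ means that $\theta=O(N^{-1/4})$ and $d\theta^2=O(N^{r-3/2})$. Given $S$, the vectors $u,v$ are fixed and the columns are independent. Write $C=\bar C+\tilde C$, where $\bar c_k=E(c_k\mid S_k)$.

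*The conditional mean.* The labelings $y$ and $y_0$ divide the rows into at most four cells. Given $S_k$, the entries of $z_k$ are exchangeable within each cell. If $y=\pm y_0$, then $\bar C=0$. Otherwise, on class $\sigma$, the vector $\bar c_k$ equals $g_\sigma(S_k)$ times the centered indicator of the $X$ observations in that class. This centered indicator has squared length $N(1-\omega^2)/8$. Hence
$$\|\bar Cx\|^2=\frac{N(1-\omega^2)}8\sum_{\sigma=\pm1}\Big\{\sum_kx_kg_\sigma(S_k)\Big\}^2 .$$
By Lemma A.4 and Markov's inequality, the vector $(N^{(r-1)/2}g_\sigma(S_k))_k$ is within Euclidean distance $o_P(\sqrt d)$ of $\sigma^{r-1}\delta h/(r-1)!$. Therefore
$$\|\bar Cu\|^2=\frac{(1-\omega^2)\,\delta^2\langle h,u\rangle^2}{4\{(r-1)!\}^2N^{r-2}}+o_P(\sqrt N)=O_P(\sqrt N). \tag{A.6}$$
Equality of the variances gives $ES_1g_\sigma(S_1)=0$. Also $ES_1^2g_\sigma^2\le\|g_\sigma\|_{L^2}\|S_1^2g_\sigma\|_{L^2}=O(1/N)$, since $r\ge3$. It follows that $\|\bar Cv\|=O_P(1)$.

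*Weights for the remainder.* Put
$$b_k=\|E(z_kz_k'\mid S_k)\|_{\rm op}+N^{-1/2}E\big(\big|\|\tilde c_k\|^2-N\big|\ \big|\ S_k\big).$$
We claim that every moment of $b_k$ is bounded.

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Take the cells as blocks. By exchangeability, each block has at most two distinct eigenvalues. They are the conditional expectations of the cell's sample variance and of its squared sum divided by its size. Both have bounded moments, which handles the first term of $b_k$.

That term also bounds $\|\bar c_k\|^2$. Moreover $\|c_k\|^2=\|z_k\|^2-S_k^2-\langle\mathbf 1,z_k\rangle^2/N$. Thus $\|\tilde c_k\|^2-N$ is $O(\sqrt N)$ in every $L^p$, and the claim follows.

Write $|x|_b^2=\sum_kb_kx_k^2$. Then $|v|_b=O_P(1)$, and
$$|u|_b^2\le\tan^2\theta\,\Big(N^{1/4}+\sum_kb_k1\{b_k>N^{1/4}\}\Big)=o_P(1).$$
The last step holds because $d\theta^2$ is polynomially bounded in $N$, while $Eb_11\{b_1>N^{1/4}\}$ decays faster than any power of $N$.

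*The remaining terms.* Let $x,x^*\in\{u,v\}$. The conditional covariance of $\tilde c_k$ has operator norm at most $b_k$. So $\langle\bar Cx,\tilde Cx^*\rangle$ has conditional second moment at most $\|\bar Cx\|^2|x^*|_b^2$, and it is $O_P(N^{1/4})$. The same bound holds for $\langle\bar Cu,\bar Cv\rangle$. Next,
$$\langle\tilde Cu,\tilde Cx\rangle=N\langle u,x\rangle+\sum_ku_kx_k(\|\tilde c_k\|^2-N)+\sum_{k\ne l}u_kx_l\langle\tilde c_k,\tilde c_l\rangle .$$
Given $S$, the first sum has absolute mean at most $\sqrt N|u|_b|x|_b$. The second has second moment at most $2N|u|_b^2|x|_b^2$. Both are $o_P(\sqrt N)$. Since $u\perp v$, we conclude that
$$\|C(v+u)\|^2=\|Cv\|^2+N\|u\|^2+\|\bar Cu\|^2+o_P(\sqrt N).$$
Both sides are $O_P(N)$. By (A.4), multiplying by $d/\|S\|^2$ changes such a quantity by $O_P(N/\sqrt d)=o_P(\sqrt N)$. Together with (A.6), this gives (A.5). □

*Proof of Theorem A.3.* By passing to subsequences, assume $\beta_d\to\beta\in[0,\infty]$. Suppose first that $\beta<\infty$.

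A uniformly random labeling has normalized inner product tending to zero in probability with any fixed labeling, since its second moment is $1/(N-1)$. Apply Lemma A.3 to two independent random labelings. By Chebyshev's inequality, the empirical distribution function of $G(y)$ over all labelings converges to $\Phi$ in probability. The convergence is uniform because $\Phi$ is continuous. Also, an error that is uniformly $o_P(1)$ exceeds any fixed tolerance for only an $o_P(1)$ proportion of labelings.

*Upper bound.* By (A.4), (A.5) and Cauchy–Schwarz,
$$L(y)\le G(y)+\beta+o_P(1),\qquad L(y_0)\ge G(y_0)-o_P(1). \tag{A.7}$$
So the *p*-value is at least $\Phi(G(y_0)-\beta)-o_P(1)$. Since $G(y_0)$ is asymptotically standard normal, the power is at most $\Phi(\beta-z_\alpha)+o(1)$.

*Attainment.* It suffices to obtain equality in (A.7), with $y$ a random labeling. Let $h_\perp=h-\langle h,v\rangle v$ and take
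$$u=\tan\theta\;h_\perp/\|h_\perp\|,$$
with $u=0$ if $h_\perp=0$. By (A.4), $\langle h,u\rangle^2=d\theta^2\{(r-1)!+o_P(1)\}$. Since $\omega\to0$ in probability, the first relation in (A.7) is an equality.

At $y_0$ we have $\omega=1$, so (A.5) gives $L(y_0)=G(y_0)+\theta^2\sqrt{N/2}+o_P(1)$. If $r$ is even, (4) and boundedness of $\beta_d$ force $\theta^2\sqrt N\to0$. The second relation is then an equality too.

If $r$ is odd, modify the rule by setting $u=0$ whenever
$$\Big|d^{-1}\sum_kS_k^r\Big|>|\delta|N^{1-r/2}/4. \tag{A.8}$$
The odd cumulants of $S_1$ below order $r$ vanish, because $\sum_iy_i=0$. Hence $ES_1^r$ equals the $r$th cumulant, which is $\omega\delta N^{1-r/2}/2$. The average in (A.8) has standard deviation $O(d^{-1/2})$, and this is $o(N^{1-r/2})$ by (4). So (A.8) holds with probability tending to one at $y_0$, and with probability tending to zero at a random labeling. Both relations in (A.7) are again equalities.

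Finally, suppose $\beta=\infty$. The upper bound is trivial. For attainment, decrease $\theta$ until $\beta_d$ equals an arbitrarily large constant, and apply the finite case. □

**Corollary A.1.** *Assume (I$_r$) with $r$ even, $m=n\to\infty$ and $d/N\to\infty$. Let $0<\lambda=O(N^{-1/4})$ and $d\lambda^2=O(N^{r-3/2})$, and put $\theta=\lambda\sqrt{1-2/\pi}$. Use direction (5), replaced by $S$ if it vanishes. Its angle with $\Delta$ is $\theta(1+o_P(1))$, and the power is*
$$\Phi\Big(e_r\,\frac{d\theta^2\delta^2}{4\sqrt2\,(r-1)!\,N^{r-3/2}}-z_\alpha\Big)+o(1).$$

*Proof.* Direction (5) equals $S-\lambda\nu$, where $\nu_k=\max\{-1,\min(1,S_k/\lambda)\}$. Since $\lambda\to0$ and $S_1$ is asymptotically normal with bounded moments, we have in probability
$$\|\nu\|^2/d\to1,\qquad\langle\nu,S\rangle/d\to\sqrt{2/\pi},\qquad\langle\nu,h\rangle/d\to2\phi(0)He_{r-2}(0).$$
Here $|He_{r-2}(0)|=(r-3)!!$. In the form (1),
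$$u=-\lambda\,\frac{\nu-\langle\nu,v\rangle v}{\|S\|-\lambda\langle\nu,v\rangle}.$$
Consequently $\|u\|^2=\theta^2(1+o_P(1))$ and $\langle h,u\rangle^2=d\theta^2\{e_r(r-1)!+o_P(1)\}$.

The angle is at most $\lambda$ outside an event whose probability tends to zero uniformly in $y$. So Lemma A.5 applies. The term $\sqrt{N/2}\,\|u\|^2$ is the same for each labeling up to $o_P(1)$, and cancels from the comparison. The term involving $h$ vanishes at $y_0$ and gives the stated shift at a random labeling. The power now follows as in the proof of Theorem A.3. □

## APPENDIX B: HDLSS GEOMETRY

This appendix interprets the results and is not used in the proofs.

Under (I) with fixed sample sizes, the observations lie near the vertices of a regular simplex with edges of order $\sqrt d$. For every labeling, the centroid projections form two clusters of width $O_P(1)$. Tilting the direction by $\theta$ moves a projection by at most about $\theta\sqrt d$. A tilt of order $d^{-1/2}$ therefore cannot overwhelm the existing widths.

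A larger tilt can move the $X$ observations away from the $Y$ observations within a mixed class. If it is computed from $\Delta$, it cannot systematically split a pure class, whose members are exchangeable given $\Delta$. Only the permuted denominators are inflated in this way.

As $N$ grows, each observation has less influence on $\Delta$. By Lemma A.4, the largest systematic gap within a mixed class has order $\theta\sqrt d\,N^{-(r-1)/2}$. This adds about $d\theta^2N^{2-r}$ to a sum of squares whose fluctuations have order $\sqrt N$. The ratio gives the second term of (3). The first term is the loss of between-class separation caused by turning away from the centroid direction.
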